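\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\eff}{eff}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\simplex}{\Delta^{n-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\rb}{\bar\rho}
\newcommand{\Ds}{D^{\mathrm{sym}}}
\newcommand{\IF}{\mathrm{IF}}

\begin{document}

\title{Sharp Breakdown Bounds for Well-Posed and Huber-Type\\ Logarithmic Estimators on the Simplex}
\author{Claude}
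\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the robustness of logarithmic projection estimators on the simplex with $n$ parts. A divergence $D$ has logarithmic rank at most $r$ if $e^{\lambda D}$ is a kernel of rank at most $r$ for some $\lambda>0$. The divergences of Pal and Wong have rank at most $n$ in every chart, and the symmetrized cost proposed by Navas has rank of order $n^2$. Consider the divergences of rank at most $r\ge n$ that are either well posed (nondegenerate, the score equation having the minimizer as its only root) or of Huber type (bounded score, linear growth). Their largest breakdown point, in the Aitchison distance and uniformly in the location of the data, is exactly $1/\lceil r/(r-n+1)\rceil$. It equals $1/n$ at rank $n$ and first reaches $1/2$ at rank $2n-2$. Neither invariance nor convexity is assumed, and the bound can fail when both hypotheses are dropped. For convex, perturbation-invariant losses with bounded score, at the isotropic logistic-normal model, the rank also limits gross-error sensitivity and efficiency. We compute the breakdown point and the efficiency curve of the symmetrized barycenter, which Navas left open. It attains the last two limits asymptotically, for dispersed data with many parts.
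\end{abstract}

\section{Introduction}

This paper concerns the estimation of a center from contaminated observations on the open simplex
\[
\simplex=\Bigl\{p\in\R^n:\ p_i>0,\ \sum_ip_i=1\Bigr\},\qquad n\ge2 .
\]
Errors are measured in the Aitchison distance \cite{aitchison}, under which the simplex is a Euclidean space of dimension $d=n-1$.

Information geometry offers two projection principles for this problem. The dually flat one minimizes a Bregman divergence \cite{eko}, and the projectively flat one a logarithmic divergence of Pal and Wong \cite{palwong,wong}. The basic logarithmic divergence is the excess growth rate, which Campbell and Wong \cite{campbellwong} single out by its invariance under perturbation. Navas \cite{navas} compares the two principles through their influence functions. He also symmetrizes the excess growth rate, obtaining a Huber-type cost $\Ds$ whose barycenter has bounded influence, shows that $\Ds$ belongs to neither class, and leaves its breakdown point and efficiency curve open \cite[Prop.~2.3 and \S4.2]{navas}.

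Our starting point is that $\Ds$ is a Pal-Wong divergence after all, once the data are lifted to a simplex with $n^2$ parts. Its robustness is thus bought with extra dimensions, and one can ask how many are needed and how much more could be bought. We count them by the rank of the kernel $e^{\lambda D}$, a number that does not depend on any chart.

The closest earlier results concern gauges, that is, losses that are translation invariant, convex and positively homogeneous. Com\u{a}neci and Plastria \cite{comaneciplastria}, extending the value $1/2$ for the spatial median \cite{lopuhaa}, show that the Fermat-Weber point of a gauge with asymmetry $\alpha$ has breakdown point $1/(1+\alpha)$. This covers the two tropical medians \cite{comanecijoswig,linyoshida}, whose losses are the large-scale limits of the excess growth rate and of $\Ds$. Gluskin, Litvak and Tomczak-Jaegermann \cite{glt,gluskinlitvak} show that a $d$-polytope with $d+k$ vertices has asymmetry at least $d/k$ (see also \cite{taschuk}). Together these bound the breakdown point by $1-d/r$ for polyhedral gauges with $r$ facets. The classical dimensional bound of Maronna \cite{maronna} has a different source, the affine equivariant estimation of scatter.

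Our main contribution, Theorem~\ref{thm:main}, is the exact optimum $1/\lceil r/(r-d)\rceil$ for the uniform breakdown point over all divergences of rank at most $r$ that are well posed or of Huber type. A well-posed loss need not be invariant, convex or of linear growth, so it comes with no gauge. Most of the proof consists in showing that a positive breakdown point forces a $d$-dimensional polyhedral gauge to appear at some location and scale. Tverberg's theorem then gives the constant. A second contribution, Theorem~\ref{thm:eff}, bounds sensitivity and efficiency in terms of the rank, for convex invariant losses with bounded score at the isotropic logistic-normal model. In that class, an efficiency that stays above a fixed level at all dispersions needs rank exponential in $n$.

Section~\ref{sec:losses} introduces the rank and the large-scale geometry of a loss. Section~\ref{sec:limits} states the bounds, principle by principle, with the examples that attain them. Section~\ref{sec:app} applies them to the symmetrized barycenter and ends with an outlook. The longer proofs are in the appendices.

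\section{Logarithmic losses on the probability simplex}\label{sec:losses}

Unless we say otherwise, a composition is identified with its centered log-ratio image $\clr(p)\in V_0=\{v\in\R^n:\sum_iv_i=0\}$. Then $|x-q|$ is the Aitchison distance, perturbation is translation, and gradients and convexity refer to this chart. A \emph{divergence} is a smooth function $D[x:q]\ge0$ that vanishes exactly on the diagonal. Its induced metric is $-\partial_x\partial_qD$ on the diagonal. We write $f_x=D[x:\cdot\,]$ for the loss of an observation, and $S_K(v)=\max_{a\in K}\langle a,v\rangle$ for the support function of a compact convex set $K$.

\subsection{Lifts and logarithmic rank}

\begin{definition}[Logarithmic rank]
A divergence has \emph{(logarithmic) rank at most $r$} if, for some $\lambda>0$ and some real functions $F_i,G_i$ of arbitrary sign,
\begin{equation}\label{eq:rank}
e^{\lambda D[x:q]}=\sum_{i=1}^rF_i(x)\,G_i(q).
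\end{equation}
\end{definition}

The $\lambda$-logarithmic divergence of a generator $\phi$, with $e^{\lambda\phi}$ concave on a convex domain $\Omega$ of dimension $r-1$, is
\begin{equation}\label{eq:ldiv}
D^{(\lambda)}_\phi(p\mid p')=\tfrac1\lambda\log\bigl(1+\lambda\nabla\phi(p')\cdot(p-p')\bigr)-\phi(p)+\phi(p').
\end{equation}
The argument of the logarithm is affine in $p$. Hence every divergence obtained by pulling \eqref{eq:ldiv} back along a map $\chi:\simplex\to\Omega$ has rank at most $r$. The case $r=n$ contains the projectively flat principle for every generator, every $\lambda$ and every chart. For $r>n$, minimizing the loss projects the lifted data onto the curved model $\chi(\simplex)$. In all cases the sample enters the score equation only through $r$ means of the features $F_i$, reweighted by $e^{-\lambda D[x:q]}$.

\subsection{The symmetrized cost as a lifted divergence}

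Let $A$ be a finite list of vectors that span $V_0$ and sum to zero, and put
\begin{equation}\label{eq:hA}
D_A[x:q]=h_A(x-q),\qquad h_A(v)=\log\Bigl(\frac1{|A|}\sum_{a\in A}e^{\langle a,v\rangle}\Bigr).
\end{equation}
This is the uniform-weight Pal-Wong divergence on the simplex with $|A|$ parts, pulled back along $\chi(x)\propto(e^{\langle a,x\rangle})_{a\in A}$. It has rank at most $|A|$. The Hessian of $h_A$ is the covariance of a positive law on $A$, so it is positive definite. With $K=\conv A$,
\begin{equation}\label{eq:sandwich}
\nabla h_A(v)\in K,\qquad S_K(v)-\log|A|\le h_A(v)\le S_K(v).
\end{equation}

The list $A=(e_i-\frac1n\mathbf 1)_{i\le n}$ gives the excess growth rate, $h_A(v)=\Lambda(v):=\log(\frac1n\sum_ie^{v_i})$. The list $A=(e_i-e_j)_{i,j\le n}$ gives $h_A(v)=\Lambda(v)+\Lambda(-v)$, which is $\Ds$.

\subsection{The geometry of a loss at large scale}

Moving the estimate from $q$ to $q'$ costs a single observation at most
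\[
\rho(q,q')=\sup_x\bigl[f_x(q')-f_x(q)\bigr]\ \ge\ D[q:q'].
\]
This function satisfies the triangle inequality but need not be symmetric.

\begin{definition}[Scaling limits and flats]
A \emph{scaling limit} of $D$ is a pointwise limit
\[
\rho_\infty(a,b)=\lim_j\tau_j^{-1}\rho\bigl(\Psi_j(a),\Psi_j(b)\bigr),\qquad a,b\in\R^d,
\]
with $\tau_j\to\infty$ and arbitrary maps $\Psi_j:\R^d\to V_0$, such that $\rho_\infty(a,b)\le L|a-b|$ for some $L$. It is an \emph{$\eps$-flat} if moreover, for some $c>0$ and all $a,b$,
\[
\rho_\infty(a,b)\ge c|a-b|,\qquad \eps\,\rho_\infty(b,a)\le(1-\eps)\,\rho_\infty(a,b).
\]
\end{definition}

If the bound $L|a-b|$ is known only for the upper limit, a scaling limit exists along a subsequence. Indeed, a diagonal argument gives convergence at rational pairs, and the triangle inequality extends it to all pairs.

Finite rank makes every scaling limit infinitesimally polyhedral (Appendix~\ref{app:tangent}). The argument combines metric differentiation \cite{kirchheim} with the idea that tropical rank is at most ordinary rank \cite{dss}.

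\begin{proposition}[Tangent polytope]\label{prop:tangent}
Let $\rho_\infty$ be a scaling limit of a divergence of rank at most $r$. For almost every $z\in\R^d$ there is a polytope $K$ with at most $r$ vertices such that, for all $v$,
\begin{equation}\label{eq:tangent}
\lim_{t\downarrow0}\frac{\rho_\infty(z,z+tv)}t=\lim_{t\downarrow0}\frac{\rho_\infty(z-tv,z)}t=S_K(v).
\end{equation}
For an $\eps$-flat, $K$ has the origin in its interior and $-\eps K\subset(1-\eps)K$.
\end{proposition}

A polytope with few vertices cannot be nearly symmetric. The next lemma rounds the bound $d/k$ of \cite{glt,gluskinlitvak} up to $\lceil d/k\rceil$.

\begin{lemma}[Asymmetry of polytopes with few vertices]\label{lem:tverberg}
Let $K=\conv(a_1,\dots,a_r)\subset\R^d$ have nonempty interior, and let $-\eps K\subset(1-\eps)K$ with $0<\eps<1$. Then $\eps\le1/\lceil r/(r-d)\rceil$.
\end{lemma}

\begin{proof}
Put $k=r-d$ and $m=\lceil r/k\rceil$. For each $i$ we have $0\in\eps a_i+(1-\eps)K$, so there is a probability vector $w^i\in\R^r$ with $\sum_jw^i_ja_j=0$ and $w^i_i\ge\eps$. These $r$ vectors lie in the affine space $\{w:\sum_jw_j=1,\ \sum_jw_ja_j=0\}$, of dimension $k-1$. By Tverberg's theorem \cite{tverberg}, any list of more than $(m-1)k$ points of such a space splits into $m$ parts whose convex hulls have a common point. This applies because $r>(m-1)k$. The common point $w$ is a probability vector. For each part $I$, write $w=\sum_{i\in I}\mu_iw^i$ as a convex combination. Then $\sum_{j\in I}w_j\ge\sum_{i\in I}\mu_iw^i_i\ge\eps$. Summing over the parts gives $1\ge m\eps$.
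\end{proof}

\section{Limits of the estimation principles}\label{sec:limits}

\subsection{The estimation problem}

A \emph{sample} is a finitely supported probability law $P$ on the simplex. Its risk is $f_P=\int f_x\,dP(x)$, and an estimate is a minimizer of $f_P$ over the whole simplex.

\begin{definition}[Uniform breakdown point]
Let $b(\eps,R)$ be the supremum of $|q-x|$ over all points $x$, all samples $P$ supported within distance $R$ of $x$, all samples $Q$, and all minimizers $q$ of the risk of $(1-\eps)P+\eps Q$. Set $b(\eps,R)=\infty$ if one of these risks has no minimizer. The \emph{uniform breakdown point} is
\[
\eps^*(D)=\sup\{\eps\in(0,1):\ b(\eps,R)<\infty\text{ for all }R\},\qquad\sup\emptyset=0 .
\]
\end{definition}

For a perturbation-invariant loss the supremum over $x$ changes nothing. For other losses it prevents shrinkage toward the middle of the simplex from counting as robustness. Contamination cannot push the arithmetic mean of a fixed sample to the boundary, for instance, yet it moves that mean arbitrarily far when the sample lies close enough to a face. The function $b$ is nondecreasing in $\eps$, and the samples $\frac12(\delta_x+\delta_y)$ show that $b(\frac12,0)=\infty$. So $\eps^*\le\frac12$ always.

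\subsection{The dually flat and projectively flat cases}

In their standard forms the two principles can be treated directly (Appendix~\ref{app:basic}).

\begin{proposition}[Breakdown of the two principles]\label{prop:two}
\leavevmode
\begin{enumerate}
\item[(a)] If $D$ is itself a kernel of finite rank, $D[x:q]=\sum_{i\le r}F_i(x)G_i(q)$, then $\eps^*(D)=0$. This includes every Bregman divergence, in any chart and after any finite-dimensional lift.
\item[(b)] If $D$ is the divergence \eqref{eq:ldiv} on $\Omega=\simplex$, in the mixture coordinates and with positive definite induced metric, then $\eps^*(D)\le1/n$.
\end{enumerate}
\end{proposition}

Lifting therefore does nothing for the dually flat principle. It does help the projectively flat one, and we now determine by how much.

\subsection{The lifted case}

\begin{definition}[Well-posed and Huber-type losses]
A divergence is \emph{well posed} if its induced metric is positive definite and the risk of every sample has exactly one stationary point, which is a global minimizer. It is \emph{of Huber type} if there are constants $L,c,C>0$ with $|\nabla f_x(q)|\le L$ and $D[x:q]\ge c|x-q|-C$ for all $x,q$.
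\end{definition}

The first condition places no restriction on the tails, and the second allows multiple roots. The losses $D_A$ satisfy both.

\begin{theorem}[Optimal breakdown point at a given rank]\label{thm:main}
Let $r\ge n\ge2$ and $m=\lceil r/(r-n+1)\rceil$.
\begin{enumerate}
\item[(a)] If $D$ has logarithmic rank at most $r$ and is well posed or of Huber type, then $b(\eps,1)=\infty$ for every $\eps>1/m$. In particular $\eps^*(D)\le1/m$.
\item[(b)] There is a list $A$ with $|A|\le r$ and $\eps^*(D_A)=1/m$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:stairs} shows the resulting staircase. Under either hypothesis, no choice of chart, generator or deformation parameter improves on the value $1/n$ of the excess growth rate. One extra dimension nearly doubles that value, whereas exceeding $1/3$ takes $r\ge2n-2$.

\begin{table}[t]
\centering
\begin{tabular}{lcccccc}
\hline
rank $r$ & $11$ & $12$ & $13$ & $14$ & $15,\dots,19$ & $\ge20$\\
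\hline
largest $\eps^*$ & $1/11$ & $1/6$ & $1/5$ & $1/4$ & $1/3$ & $1/2$\\
\hline
\end{tabular}
\caption{The optimal uniform breakdown point of well-posed or Huber-type divergences for compositions with $n=11$ parts.}\label{tab:stairs}
\end{table}

Part (a) follows from Proposition~\ref{prop:tangent}, Lemma~\ref{lem:tverberg} and the next statement, which carries most of the work (Appendix~\ref{app:flats}).

\begin{proposition}[Robust losses contain flats]\label{prop:flat}
Let $D$ have finite logarithmic rank and be well posed or of Huber type. If $\eps>0$ and $b(\eps,1)<\infty$, then $D$ has an $\eps$-flat.
\end{proposition}

For part (b) we use the comparison argument of \cite{lopuhaa,comaneciplastria}.

\begin{lemma}[Bias of the lifted losses]\label{lem:bias}
Let $K=\conv A$ satisfy $-K\subset(m-1)K$, let $\ell=\max_{a\in A}|a|$, and let $\eps<1/m$. For the loss $D_A$, every pair $x,q$ in the definition of $b(\eps,R)$ satisfies
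\[
S_K(x-q)\le\frac{2\ell R+\log|A|}{1-m\eps}.
\]
Hence $\eps^*(D_A)\ge1/m$.
\end{lemma}

\begin{proof}
Put $u=x-q$. By \eqref{eq:sandwich}, an observation $y$ within $R$ of $x$ has $f_y(q)-f_y(x)\ge S_K(u)-\log|A|-2\ell R$. An arbitrary observation has $f_y(q)-f_y(x)\ge-S_K(-u)\ge-(m-1)S_K(u)$. The average of these differences over the contaminated sample is at most zero, which gives the bound. It controls $|u|$ because the origin is interior to $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
With $k=r-d$ we have $m-1=\lceil d/k\rceil$. Split the parts $1,\dots,n-1$ into at most $k$ nonempty groups of size at most $m-1$, and add the part $n$ to each group. For every resulting set $J$, put into $A$ the vectors $e_i-\mathbf 1_J/|J|$ with $i\in J$. There are at most $d+k=r$ of them. They span $V_0$, and they sum to zero within each $J$. The negative of each is thus a sum of at most $m-1$ others, so $-K\subset(m-1)K$. Lemma~\ref{lem:bias} and part (a) give $\eps^*(D_A)=1/m$.
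\end{proof}

The optimal lift thus lists overlapping subcompositions, each divided by its own geometric mean. At $r=2n-2$ the loss is $h_A(v)=\log\bigl(\frac1{n-1}\sum_{i<n}\cosh\frac{v_i-v_n}2\bigr)$.

The two hypotheses cannot both be removed. The Student-type loss $h(x-q)$ with $h(v)=\log(1+|v|^2)$ has rank at most $n+1$. Since $h(v+w)\le h(v)+h(w)+\log2$, the argument of Lemma~\ref{lem:bias} gives
\[
(1-2\eps)\,h(x-q)\le2\log(1+R^2)+\log2 .
\]
So $\eps^*=1/2$, which exceeds the bound of the theorem for $n\ge4$. By the theorem, every nondegenerate loss that does better than the staircase has a score equation with several roots for some sample.

\subsection{Sensitivity and efficiency}

Now let $D[x:q]=h(x-q)$, with $h$ convex and $\nabla h$ bounded. The data follow the isotropic logistic-normal model $X=\theta+\sigma Z$, where $Z$ is standard normal on $V_0$. The population risk has a unique minimizer $T$, with a positive definite Hessian $H$ there (Appendix~\ref{app:eff}). The offset $T-\theta$ does not depend on $\theta$, and it vanishes for even $h$. The influence function, the gross-error sensitivity, and the efficiency relative to the closed geometric mean are
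\[
\IF(x)=H^{-1}\nabla h(x-T),\qquad\gamma^*(\sigma)=\sup_x|\IF(x)|,\qquad\eff(\sigma)=\frac{d\,\sigma^2}{\E|\IF(X)|^2}.
\]

\begin{theorem}[Sensitivity and efficiency at a given rank]\label{thm:eff}
Let $D[x:q]=h(x-q)$ be a divergence of logarithmic rank at most $r$, with $h$ convex and $\nabla h$ bounded. At the isotropic logistic-normal model,
\[
\gamma^*(\sigma)\ge\frac{\sigma d}{\sqrt{2\log r}}\quad\text{for every }\sigma>0,
\qquad\qquad
\limsup_{\sigma\to\infty}\,\eff(\sigma)\le1-r^{-2/d}.
\]
\end{theorem}

For comparison, the spatial median has sensitivity $\sigma d/\E|Z|\le\sigma\sqrt n$ and efficiency $(\E|Z|)^2/d\ge1-1/n$ at every $\sigma$. Within the class of the theorem, matching either figure up to a constant factor requires a rank exponential in $n$.

\section{Application: the symmetrized cost as a loss}\label{sec:app}

\subsection{Breakdown point and efficiency curve}

Let $p=\clr^{-1}(\sigma Z)$ and $\tilde p=\clr^{-1}(-\sigma Z)$, viewed as probability vectors, and put $\alpha=\E\sum_ip_i^2$ and $\beta=\E\sum_ip_i\tilde p_i$. Let $\mu_n$ be the expected maximum of $n$ independent standard normal variables.

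\begin{proposition}[The $\Ds$-barycenter]\label{prop:sym}
We have $\eps^*(\Ds)=1/2$. At the isotropic logistic-normal model,
\[
\eff(\sigma)=\frac{2\sigma^2(1-\alpha)^2}{d\,(\alpha-\beta)},\qquad\gamma^*(\sigma)=\frac d{\sqrt2\,(1-\alpha)}.
\]
For fixed $\sigma$, $\eff(\sigma)\to\sigma^2/\sinh(\sigma^2)$ as $n\to\infty$. For fixed $n$, $\eff(\sigma)\to2\mu_n^2/d$ and $\gamma^*(\sigma)/\sigma\to d/(\sqrt2\,\mu_n)$ as $\sigma\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:eff}. In the limit of many parts the efficiency is about $0.85$ at $\sigma=1$ and $0.15$ at $\sigma=2$. Since $\mu_n\sim\sqrt{2\log n}$, the two limits for dispersed data are asymptotic to $4(\log n)/d$ and $d/(2\sqrt{\log n})$. These match the bounds of Theorem~\ref{thm:eff} at $r=n^2$, constants included.

Symmetrization thus raises the breakdown point from $1/n$ to $1/2$, using far more dimensions than that gain requires. For dispersed data with many parts, however, no convex invariant loss with bounded score and rank at most $n^2$ has asymptotically better sensitivity or efficiency.

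\subsection{Outlook}

Two questions are left open. The Student-type example has rank $n+1$, and Proposition~\ref{prop:two}(b) covers only the mixture chart, so we do not know whether the bound $1/n$ holds for every divergence of rank $n$. We also do not know whether Theorem~\ref{thm:eff}, like Theorem~\ref{thm:main}, has a version for well-posed losses without invariance, with the worst case taken over locations.

\appendix

\section{Proof of the tangent polytope proposition}\label{app:tangent}

For each pair $a,b\in\mathbb Q^d$, choose observations $x_j$ that attain $\rho(\Psi_j(a),\Psi_j(b))$ to within $1$, and put
\[
\varphi_j(z)=\tau_j^{-1}\bigl[f_{x_j}(\Psi_j(z))-f_{x_j}(\Psi_j(0))\bigr].
\]
Then $\limsup_j[\varphi_j(z')-\varphi_j(z)]\le\rho_\infty(z,z')\le L|z-z'|$. Along a subsequence, all these countably many sequences converge at the rational points, and hence everywhere. Their limits form a countable family $\Phi$ of $L$-Lipschitz functions with
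\begin{equation}\label{eq:supphi}
\rho_\infty(a,b)=\sup_{\varphi\in\Phi}\,[\varphi(b)-\varphi(a)].
\end{equation}
This holds at rational pairs by construction, and at all pairs by continuity. By Rademacher's theorem, all $\varphi\in\Phi$ are differentiable at almost every $z$. At such $z$, let $K_z$ be the closed convex hull of their gradients.

\emph{The set $K_z$ is a polytope with at most $r$ vertices.} A compact convex set is the closed convex hull of its exposed points, so otherwise $K_z$ has distinct exposed points $a_0,\dots,a_r$. Choose $v_i$ with $\langle a_i,v_i\rangle>\langle a_k,v_i\rangle$ for $k\ne i$. Extreme points of $K_z$ lie in the closure of the set of gradients, so the same strict inequalities hold for the gradients of some $\varphi^0,\dots,\varphi^r\in\Phi$. For a small $t>0$, therefore,
\[
\varphi^i(z+tv_i)-\varphi^i(z)>\varphi^k(z+tv_i)-\varphi^k(z),\qquad k\ne i .
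\]
Let $x^k_j$ be the observations that define $\varphi^k$. By \eqref{eq:rank}, the $(r+1)\times(r+1)$ matrix with $(k,i)$ entry
\[
\exp\Bigl(\lambda\bigl[f_{x^k_j}(\Psi_j(z+tv_i))-f_{x^k_j}(\Psi_j(z))\bigr]\Bigr)
\]
has rank at most $r$. Divide each column by its diagonal entry. Since $\tau_j\to\infty$, the result tends to the identity matrix, a contradiction.

\emph{The derivative.} By Fubini's and Lebesgue's theorems, almost every $z$ has the following property for all rational $v\neq0$: the bounded function $t\mapsto S_{K_{z+tv}}(v)$ is defined almost everywhere and has $0$ as a Lebesgue point. For such $z$, \eqref{eq:supphi} gives
\[
\rho_\infty(z,z+tv)\le\int_0^tS_{K_{z+t'v}}(v)\,dt'=t\,S_{K_z}(v)+o(t).
\]
It also gives $\rho_\infty(z,z+tv)\ge t\langle\nabla\varphi(z),v\rangle+o(t)$ for each $\varphi\in\Phi$. The same two estimates hold for $\rho_\infty(z-tv,z)$. This proves \eqref{eq:tangent} for rational $v$, and the Lipschitz bound extends it to all $v$.

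For an $\eps$-flat, \eqref{eq:tangent} yields $S_K(v)\ge c|v|$ and $\eps S_K(-v)\le(1-\eps)S_K(v)$. These are the last two assertions. \qed

\section{Proofs for the two projection principles}\label{app:basic}

\begin{lemma}[Packing]\label{lem:pack}
Let $\eta>0$, and let $y_1,\dots,y_N$ lie in a vector space of dimension at most $r$, with convex hull $Y$. If $N>(1+2/\eta)^r$, then $y_j-y_i\in\eta(Y-Y)$ for some $i\ne j$.
\end{lemma}

\begin{proof}
The set $Y-Y$ is the unit ball of a norm on its span, and it contains every $y_i-y_1$. By comparison of volumes, it contains at most $(1+2/\eta)^r$ points with mutual distances above $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}(a)]
Suppose $b(\eps,0)=B<\infty$, and put $s=\eps/(1-\eps)$. Take more than $(1+2/s)^r$ points with mutual distances above $2B$. Lemma~\ref{lem:pack}, applied to their feature vectors, gives two of them, $x$ and $x'$, and samples $Q,Q'$ with $F(x)-F(x')=s(\E_{Q'}F-\E_QF)$. The samples $(1-\eps)\delta_x+\eps Q$ and $(1-\eps)\delta_{x'}+\eps Q'$ then have the same risk. A minimizer lies within $B$ of both $x$ and $x'$, which is impossible.
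\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}(b)]
In this proof points are probability vectors. The function $1+\lambda\nabla\phi(q)\cdot(x-q)$ of $x$ extends to a linear form $\ell_q$ with nonnegative coefficients and $\ell_q(q)=1$. Hence
\[
\varrho(x,y):=\log\max_i\frac{x_i}{y_i}-\lambda\phi(x)+\lambda\phi(y)\ \ge\ \lambda D[x:y]\ \ge\ 0 .
\]
The function $\varrho$ satisfies the triangle inequality. The sum $\varrho(x,y)+\varrho(y,x)$ is the Hilbert distance, so $\varrho$ is at most $\sqrt2$ times the Aitchison distance.

Suppose $b(\eps,0)=B<\infty$, and let $q$ minimize the risk of $(1-\eps)\delta_x+\eps\delta_y$. The score of an observation $x$ is $-g(q)(x-q)/\ell_q(x)$, where $g$ is the induced metric \cite[\S3.3]{navas}. Stationarity therefore makes $(1-\eps)x/\ell_q(x)+\eps y/\ell_q(y)$ a multiple of $q$, and applying $\ell_q$ shows that it equals $q$. Thus $\ell_q(y)\ge\eps\max_iy_i/q_i$, and
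\[
\lambda D[y:q]\ge\log\eps+\varrho(y,q)\ge\log\eps+\varrho(y,x)-\sqrt2B .
\]
Comparing the risk at $q$ with the risk at $y$ gives $\eps D[y:q]\le(1-\eps)D[x:y]$. Consequently $\eps\varrho(y,x)\le(1-\eps)\varrho(x,y)+C$, with $C$ independent of $x$ and $y$.

Let $x^k\propto(e^t,\dots,e^t,1,\dots,1)$ have $k$ entries $e^t$, so that $x^0=x^n$. Sum the last inequality over the pairs $(x,y)=(x^{k-1},x^k)$ for $k=1,\dots,n$. The terms in $\phi$ and the normalizing constants telescope, leaving $\eps(n-1)t\le(1-\eps)t+nC$. Letting $t\to\infty$ gives $\eps\le1/n$.
\end{proof}

\section{Construction of flats}\label{app:flats}

We prove Proposition~\ref{prop:flat}. Fix $B\ge1$ with $b(\eps,1)\le B$. Then $\eps<1/2$, so $s=\eps/(1-\eps)$ lies in $(0,1)$. After multiplying $D$ by $\lambda$, we may assume \eqref{eq:rank} with $\lambda=1$.

\subsection{Huber-type losses}

Here $c|q-q'|-C\le\rho(q,q')\le L|q-q'|$. Given $q,q',y$, let $p$ minimize $(1-\eps)f_q+\eps f_y$. Since $|p-q|\le B$ and $f_q\ge0$,
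\[
\eps\bigl(f_y(q)-LB\bigr)\le\eps f_y(p)\le(1-\eps)f_q(q')+\eps f_y(q').
\]
Taking the supremum over $y$ gives $\eps\rho(q',q)\le(1-\eps)\rho(q,q')+LB$. Identify $\R^d$ with $V_0$. A subsequence of $\Psi_j(z)=jz$, $\tau_j=j$ then defines an $\eps$-flat.

\subsection{Well-posed losses: the metric of the loss}

For the rest of this appendix $D$ is well posed, and $T(P)$ is the stationary point of $f_P$. It is the only minimizer. If the weights of $P$ change slightly on a fixed finite set, the new risk has a local minimizer near $T(P)$, and this must be its stationary point. So $T$ is continuous in the weights.

Let $M_q=\{\nabla f_P(q):P\text{ a sample}\}$, a convex set. The map $x\mapsto\nabla f_x(q)$ vanishes at $x=q$ and has an invertible derivative there, so the origin is interior to $M_q$.

Fix a periodic triangulation of $V_0$ with simplices of diameter at most $1$, and let $\Gamma$ be its vertex set.

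\begin{lemma}\label{lem:local}
For all $q,q'$ we have $-sM_q\subset M_q$ and
\begin{equation}\label{eq:local}
s\,\rho(q',q)\le\max_{x\in\Gamma,\ |x-q|\le B+1}\bigl[f_x(q')-f_x(q)\bigr]\le\rho(q,q').
\end{equation}
\end{lemma}

\begin{proof}
Let $P_z$ be the law on $\Gamma$ given by the barycentric coordinates of $z$. For fixed $y$, the map $\Theta(z)=T((1-\eps)P_z+\eps\delta_y)$ is continuous and satisfies $|\Theta(z)-z|\le B$. Brouwer's theorem, applied to $z\mapsto q+z-\Theta(z)$, gives a point $z$ with $|z-q|\le B$ and $\Theta(z)=q$. Stationarity at $q$ reads $-s\nabla f_y(q)=\nabla f_{P_z}(q)$. Minimality reads $s[f_y(q)-f_y(q')]\le f_{P_z}(q')-f_{P_z}(q)$. Since $y$ is arbitrary, both claims follow.
\end{proof}

It follows that
\[
\rb(q,q')=\max\{\rho(q,q'),\rho(q',q)\}=\sup_x|f_x(q)-f_x(q')|
\]
is a finite, continuous metric with $s\rb\le\rho\le\rb$. We write $\Bb(o,t)$ for its closed balls.

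\begin{lemma}\label{lem:compact}
Each $\Bb(o,t)$ is compact, and it is covered by $N(t)$ Aitchison balls of radius $B$, where $N(t)$ does not depend on $o$. On compact sets, the first and second derivatives of $f_x$ are bounded uniformly in $x$.
\end{lemma}

\begin{proof}
The functions $\kappa_x=e^{f_x-f_x(o)}$ span a space of smooth functions of dimension at most $r$, and they lie between $e^{-\rb(o,\cdot)}$ and $e^{\rb(o,\cdot)}$. A pointwise bounded subset of a finite-dimensional function space is bounded in every seminorm. This proves the last claim.

Put $\eta=s\eps e^{-2t}$, and take more than $(1+2/\eta)^r$ points $x_k\in\Bb(o,t)$. By Lemma~\ref{lem:pack} there are $i\ne j$ and probability vectors $\mu,\mu'$ with
\[
\kappa_{x_j}-\kappa_{x_i}=\eta\sum_k(\mu_k-\mu'_k)\,\kappa_{x_k}.
\]
Differentiate at $x_i$, using $\nabla\kappa_x=\kappa_x\nabla f_x$ and $\nabla f_{x_i}(x_i)=0$. With $M=M_{x_i}$ this gives
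\[
\nabla f_{x_j}(x_i)\in\eta e^{2t}(M-M)\subset-\eta e^{2t}(1+1/s)M=-sM .
\]
So $x_i$ is the stationary point for $(1-\eps)\delta_{x_j}+\eps Q$, for some sample $Q$, and therefore $|x_i-x_j|\le B$. A subset of $\Bb(o,t)$ with mutual Aitchison distances above $B$ thus has at most $(1+2/\eta)^r$ points, and a maximal such subset gives the covering. The ball is also closed, hence compact.
\end{proof}

\subsection{Convexity from uniqueness}

Uniqueness of the root supplies a substitute for convexity. Part (a) below says that the family of losses is convexlike in the sense of Fan \cite{fan}. Part (b) is invexity, whose link with stationary points is classical \cite{hanson,cravenglover}.

\begin{lemma}\label{lem:convex}
Let $q,q',v\in V_0$ and $t\in[0,1]$.
\begin{enumerate}
\item[(a)] Some point $p$ satisfies $f_x(p)\le(1-t)f_x(q)+tf_x(q')$ for all $x$.
\item[(b)] Some vector $w$ satisfies $\langle\nabla f_x(q),w\rangle\ge f_x(q)-f_x(q')$ for all $x$.
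\item[(c)] Some point $p$ satisfies $f_x(p)\ge f_x(q)+\langle\nabla f_x(q),v\rangle$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $g_x=f_x-(1-t)f_x(q)-tf_x(q')$, and define $g_P$ by averaging. Let $\Sigma$ be a finite set containing the vertices that occur in \eqref{eq:local}. For laws $P$ on $\Sigma$, the value $\omega(P)=\min g_P=g_P(T(P))$ is continuous in $P$. It is at most zero, because $(1-t)g_P(q)+tg_P(q')=0$. Let $P^*$ maximize $\omega$. For $x\in\Sigma$ and $P_\tau=(1-\tau)P^*+\tau\delta_x$,
\[
\omega(P^*)\ge\omega(P_\tau)\ge(1-\tau)\,\omega(P^*)+\tau g_x(T(P_\tau)).
\]
So $g_x(T(P_\tau))\le0$, and letting $\tau\downarrow0$ gives $g_x(T(P^*))\le0$. The set $\{p:g_x(p)\le0\text{ for all }x\in\Sigma\}$ is therefore nonempty. It is compact by \eqref{eq:local} and Lemma~\ref{lem:compact}. Now intersect over all $\Sigma$.

(b) The convex set of pairs $(\nabla f_P(q),\,f_P(q)-f_P(q'))$ misses the ray $\{0\}\times(0,\infty)$, since stationary points are minimizers. Separation gives $(w,a)\ne0$ with $a\ge0$ and $a[f_P(q)-f_P(q')]\le\langle\nabla f_P(q),w\rangle$ for all $P$. The origin is interior to $M_q$, so $a>0$. Divide by $a$.

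(c) The numbers $e_x=\langle\nabla f_x(q),v\rangle$ are bounded. Fix $\eta\in(0,1]$, and let $I$ be the set of $\tau\in[0,1]$ for which some $p$ satisfies
\begin{equation}\label{eq:witness}
f_x(p)\ge f_x(q)+\tau e_x-\eta(\tau+\tau^2)\quad\text{for all }x .
\end{equation}
All such $p$ have $\rho(p,q)\le\sup_x|e_x|+2$, so they lie in one compact ball. Hence $I$ is closed, and it contains $0$.

Suppose $\tau=\max I<1$. If $\tau=0$, take $p=q$ and $w=v$. Otherwise take $p$ from \eqref{eq:witness}, and use (b) at $p$ to find $w$ with
\[
\langle\nabla f_x(p),w\rangle\ge\frac{f_x(p)-f_x(q)}\tau\ge e_x-\eta(1+\tau).
\]
The right side of \eqref{eq:witness} has $\tau$-derivative $e_x-\eta(1+2\tau)$. In both cases $\langle\nabla f_x(p),w\rangle$ exceeds it by a positive margin independent of $x$. The second derivatives of $f_x$ are uniformly bounded near $p$, so $p+\zeta w$ satisfies \eqref{eq:witness} at $\tau+\zeta$ for small $\zeta>0$. This contradiction shows that $1\in I$. Let $\eta\downarrow0$ and use compactness again.
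\end{proof}

\subsection{Polynomial growth and finitely many coordinates}

\begin{lemma}\label{lem:growth}
There are constants $C,\nu$ such that every subset of $\Bb(0,t)$ with mutual $\rb$-distances at least $1$ has at most $C(1+t)^\nu$ points.
\end{lemma}

\begin{proof}
We first compare the two metrics. Given $q,q'$ and a positive integer $k$, build a chain from $q$ to $q'$ as follows. If the current point $p$ has $\rho(q',p)\le s^2/k$, step to $q'$. Otherwise apply Lemma~\ref{lem:convex}(a) to $p$ and $q'$, with weight $s^2/(k\rho(q',p))$ on $q'$. The new point $p^+$ satisfies
\[
\rho(q',p^+)\le\rho(q',p)-s^2/k,\qquad\rho(p,p^+)\le s/k .
\]
The chain has at most $1+k\rb(q,q')/s^2$ steps, each of $\rb$-length at most $1/k$. It stays in the compact ball $\Bb(q',\rb(q,q')/s)$, so for large $k$ each step has Aitchison length at most $B$. Any $k$ consecutive steps stay in a $\rb$-ball of radius $1$, and hence in $N(1)$ Aitchison balls of radius $B$. Projecting onto the line through their endpoints shows that these endpoints are at most $3BN(1)$ apart. Therefore
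\[
|q-q'|\le3BN(1)\bigl(2+\rb(q,q')/s^2\bigr).
\]

It follows that $\Bb(0,t)$ is covered by $O((1+t)^d)$ Aitchison unit balls. Let $N_\Gamma$ bound the number of vertices within $B+2$ of any point. On one unit ball, use as coordinates the functions $f_x-f_x(0)$, for the vertices $x$ within $B+2$ of its center. They take values in $[-t,t]$ on $\Bb(0,t)$. By \eqref{eq:local}, two points of the unit ball at $\rb$-distance at least $1$ differ by at least $s$ in some coordinate. So each unit ball contains at most $(1+2t/s)^{N_\Gamma}$ of the given points.
\end{proof}

For a vector, $\max$ will denote its largest coordinate and $\|\cdot\|$ its supremum norm. Inequalities between vectors are meant coordinatewise.

\begin{lemma}\label{lem:coord}
Put $c=s^2/2$. There are an integer $J$, balls $\Bb_j=\Bb(o_j,t_j/2)$ with $t_j\to\infty$, and maps $u_j:V_0\to\R^J$ whose coordinates are losses $f_x$, such that
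\begin{equation}\label{eq:coord}
c\,\rb(a,b)\le\max\bigl(u_j(b)-u_j(a)\bigr)\le\|u_j(b)-u_j(a)\|\le\rb(a,b),\qquad a,b\in\Bb_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=s^3/20$, and fix an integer $N>(8/\eta)^\nu$. We claim that there are balls $\Bb(o,t)$, with $t$ arbitrarily large, that are covered by $N$ balls of radius $\eta t$.

If not, there is $t_0\ge2/\eta$ such that every ball of radius $t\ge t_0$ contains $N$ points more than $\eta t$ apart. Choose such points in $\Bb(0,t_0(8/\eta)^k)$. Repeat around each chosen point with the radius multiplied by $\eta/8$, down to radius $t_0$. The descendants of a point chosen at radius $t$ stay within $\eta t/4$ of it. We obtain $N^{k+1}$ points of $\Bb(0,2t_0(8/\eta)^k)$ with mutual distances at least $1$. For large $k$ this contradicts Lemma~\ref{lem:growth}, which proves the claim.

Take such a ball $\Bb(o,t)$. For each ordered pair of the $N$ centers, choose a loss $f_x$ that attains $\rho$ at that pair to within $\eta t$. These $J=N^2$ losses form a map $u$ with
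\begin{equation}\label{eq:coarse}
\max\bigl(u(b)-u(a)\bigr)\ge\rho(a,b)-5\eta t,\qquad a,b\in\Bb(o,t).
\end{equation}

It remains to remove the additive error. Let $a\ne b$ lie in $\Bb(o,t/2)$, and put $\tau=st/(2\rb(a,b))$. Parts (b) and (c) of Lemma~\ref{lem:convex}, applied at $a$, give a point $p$ with
\[
f_x(p)-f_x(a)\ge\tau\bigl[f_x(a)-f_x(b)\bigr]\quad\text{for all }x .
\]
Hence $\rho(p,a)\le\tau\rho(a,b)\le st/2$, so that $p\in\Bb(o,t)$. Also $\rho(p,a)\ge s\rho(a,p)\ge s\tau\rho(b,a)\ge s^3t/2$. By \eqref{eq:coarse},
\[
\tau\max\bigl(u(b)-u(a)\bigr)\ge\max\bigl(u(a)-u(p)\bigr)\ge s^3t/2-5\eta t=s^3t/4 .
\]
This is the first inequality in \eqref{eq:coord}. The other two are immediate.
\end{proof}

\subsection{Passage to a linear limit}

We use Kuratowski convergence of closed subsets of $\R^J$ that contain the origin. It is metrizable, and every sequence has a convergent subsequence. Let $\mathcal X$ be the family of sets $X$ that are limits, along a subsequence, of
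\begin{equation}\label{eq:rescaled}
\tau_j^{-1}\bigl(u_j(\Bb_j)-u_j(q_j)\bigr),\qquad q_j\in\Bb_j,\quad\tau_j\to\infty,
\end{equation}
and that have the following three properties.
\begin{enumerate}
\item[(i)] For $a,b\in X$ we have $\max(b-a)\ge c\|b-a\|$.
\item[(ii)] For $a,b\in X$ and $t\in[0,1]$, some $z\in X$ satisfies $z\le(1-t)a+tb$.
\item[(iii)] For each $a\in X$ there is a $d$-dimensional subspace $E\subset\R^J$ such that, for every $e\in E$, some $b\in X$ satisfies $b\ge a+e$.
\end{enumerate}

\emph{The family $\mathcal X$ is nonempty.} Take $q_j=o_j$ and $\tau_j=\sqrt{t_j}$, and pass to a limit $X$. By \eqref{eq:coord}, property (i) holds, and the points of $X$ come from points at $\rb$-distance $O(\tau_j)$ from $o_j$. For two such points, the point $p$ of Lemma~\ref{lem:convex}(a) has $\rho(o_j,p)=O(\tau_j)$. It therefore lies in $\Bb_j$ for large $j$, and (ii) follows in the limit.

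For (iii), let $q$ satisfy $\rb(o_j,q)<t_j/2$. Differentiating \eqref{eq:coord} at $q$ gives
\[
\|du_j(q)v\|\ge c\sup_x|\langle\nabla f_x(q),v\rangle|>0,\qquad v\ne0 .
\]
So the image of $du_j(q)$ has dimension $d$. For $e$ in this image, Lemma~\ref{lem:convex}(c) gives $p$ with $u_j(p)\ge u_j(q)+e$ and $\rb(p,q)\le\|e\|/(cs)$. Apply this at points $q$ whose rescaled images tend to $a$, with $\|e\|=O(\tau_j)$, so that again $p\in\Bb_j$ for large $j$. Any subsequential limit $E$ of the images of $du_j(q)$ then satisfies (iii).

\emph{The family $\mathcal X$ is closed under taking tangents.} Since $0\in X$, property (i) gives
\begin{equation}\label{eq:order}
a\in X\ \text{ and }\ (a\le z\ \text{ or }\ a\ge z)\quad\Longrightarrow\quad\|a\|\le\|z\|/c .
\end{equation}
Thus the points required in (ii) and (iii) stay bounded, and (i)--(iii) pass to limits. By a diagonal argument $\mathcal X$ is closed under limits. It is also closed under $X\mapsto k(X-a)$ for $a\in X$ and $k>0$.

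The set $\hat X=X+\R^J_{\ge0}$ is convex by (ii). By \eqref{eq:order} it is closed, and $X_k\to X$ implies $\hat X_k\to\hat X$. As $k\to\infty$, the increasing sets $k(\hat X-a)$ converge to the tangent cone of $\hat X$ at $a$. That cone is therefore $\hat Y$ for some $Y\in\mathcal X$.

\emph{Some member of $\mathcal X$ contains a $d$-dimensional subspace.} Among the $X\in\mathcal X$ for which $\hat X$ is a cone, choose one whose lineality space $W=\hat X\cap(-\hat X)$ has the largest dimension. For $a\in X$, the tangent cone of $\hat X$ at $a$ contains $W+\R a$. Maximality forces $a\in W$, so $X\subset W$.

Let $E$ be given by (iii) at the origin, and let $e\in E$. There are $b,b'\in X$ with $b\ge e$ and $b'\ge-e$. The vector $-(b+b')$ is nonpositive and lies in $W\subset\hat X$, so some $a\in X$ has $a\le-(b+b')\le0$. By \eqref{eq:order}, $a=0$, and hence $b+b'=0$. Then $e\le b=-b'\le e$, so $e=b\in X$. Thus $E\subset X$.

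\emph{The flat.} Write $X$ as a limit of the sets \eqref{eq:rescaled}. For $e\in E$, choose $\Psi_j(e)\in\Bb_j$ whose rescaled images tend to $e$. By \eqref{eq:coord}, the lower and upper limits of $\tau_j^{-1}\rho(\Psi_j(e),\Psi_j(e'))$ lie between $s\|e-e'\|$ and $\|e-e'\|/c$. Identify $E$ with $\R^d$. A subsequence then defines a scaling limit, and \eqref{eq:local} makes it an $\eps$-flat. This completes the proof of Proposition~\ref{prop:flat}, and with it that of Theorem~\ref{thm:main}. \qed

\section{Proofs for sensitivity and efficiency}\label{app:eff}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $K$ be the closed convex hull of $\nabla h(V_0)$. Convexity and the mean value theorem give $\sup_w[h(w+v)-h(w)]=S_K(v)$. So $\rho(q,q')=S_K(q-q')$, and $S_K$ is the recession function of $h$, that is, $h(\sigma v)/\sigma\to S_K(v)$ as $\sigma\to\infty$. Proposition~\ref{prop:tangent}, with $\Psi_j(z)=jz$ and $\tau_j=j$, shows that $K$ is a polytope with at most $r$ vertices $a_i$. Being convex with its only zero at the origin, $h$ grows at least linearly, and so does $S_K\ge h$.

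By Gaussian integration by parts, the Hessian of the risk at $\theta+\sigma z$ is $\sigma^{-1}\E[\psi Z^\top]$, where $\psi=\nabla h(\sigma(Z-z))$. Fix $u\ne0$ and condition on the component of $Z$ orthogonal to $u$. Then $\langle u,\psi\rangle$ is a nondecreasing, nonconstant function of $\langle u,Z\rangle$, since it is the derivative of a coercive convex function. Therefore
\begin{equation}\label{eq:posdef}
u^\top\E[\psi Z^\top]\,u>0 .
\end{equation}
The risk is thus coercive with positive definite Hessian. Write its minimizer as $T=\theta+\sigma z_\sigma$. Then $\E[\IF(X)Z^\top]=\sigma I$ and $\gamma^*=\max_i|H^{-1}a_i|$. Taking the trace, and using the standard bound on a maximum of $r$ centered Gaussian variables, gives
\[
\sigma d=\E\langle\IF(X),Z\rangle\le\E\max_i\langle H^{-1}a_i,Z\rangle\le\gamma^*\sqrt{2\log r}.
\]

For the second claim, Jensen's inequality and minimality give $h(-\sigma z_\sigma)\le\E h(\sigma Z)=O(\sigma)$. So $z_\sigma$ stays bounded as $\sigma\to\infty$. Take a sequence along which $\eff(\sigma)$ tends to its upper limit $e$ and $z_\sigma\to z$. When finite convex functions converge pointwise, their gradients at convergent points tend to the gradient of the limit, wherever the latter exists \cite[Thm.~24.5]{rockafellar}. Hence $\psi\to\psi_\infty=\nabla S_K(Z-z)$ almost surely, and $\psi_\infty$ is almost surely a vertex of $K$.

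The argument for \eqref{eq:posdef} shows that $\E[\psi_\infty Z^\top]$ is invertible. The vector $U=\E[\psi_\infty Z^\top]^{-1}\psi_\infty$ takes at most $r$ values and satisfies $\E\langle U,Z\rangle=d$. By bounded convergence $e=d/\E|U|^2$, so
\[
\E|Z-eU|^2=d\,(1-e).
\]
Shannon's rate-distortion bound \cite[Ch.~10]{cover} states that any random vector $\hat Z$ with at most $r$ values has $\E|Z-\hat Z|^2\ge d\,r^{-2/d}$. Therefore $e\le1-r^{-2/d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
The polytope $K=\conv\{e_i-e_j\}$ is symmetric, so Lemma~\ref{lem:bias} with $m=2$ gives $\eps^*=1/2$.

The loss is even, so $T=\theta$. The score is $\psi=p-\tilde p$, with $\E|\psi|^2=2(\alpha-\beta)$, and the supremum of $|\nabla h|$ is $\sqrt2$. The Hessian of the loss is the sum of the categorical covariance matrices of $p$ and $\tilde p$, and its expected trace is $2(1-\alpha)$. By permutation symmetry, $H$ is $2(1-\alpha)/d$ times the identity of $V_0$. Both formulas follow.

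Write $p_i=e^{\sigma\xi_i}/\sum_ke^{\sigma\xi_k}$ with independent standard normal $\xi_i$, and let $Y_a=\frac1n\sum_ie^{a\xi_i}$. By the law of large numbers, as $n\to\infty$,
\[
n\sum_ip_i^2=\frac{Y_{2\sigma}}{Y_\sigma^2}\to e^{\sigma^2},\qquad n\sum_ip_i\tilde p_i=\frac1{Y_\sigma Y_{-\sigma}}\to e^{-\sigma^2}.
\]
We have $1/Y_\sigma\le Y_{-\sigma}$, and every moment of $Y_a$ is bounded in $n$, so both sequences are uniformly integrable. Thus $\alpha\to0$ and $d(\alpha-\beta)\to2\sinh(\sigma^2)$, which gives the first limit.

As $\sigma\to\infty$, the score tends to $e_i-e_j$, where $i$ and $j$ index the largest and the smallest coordinate of $Z$. Hence $\E|\psi|^2\to2$, and $2\sigma(1-\alpha)=\sigma\operatorname{tr}H=\E\langle\psi,Z\rangle\to2\mu_n$. Substitution gives the last two limits.
\end{proof}

\end{document}
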